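\documentclass[12pt]{article}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\tp}{^{\mathrm{T}}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\nuc}[1]{\lVert #1\rVert_{\mathrm{nuc}}}
\newcommand{\mx}[1]{\lVert #1\rVert_{\max}}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Top}{top}

\title{Low-Rank Submatrices, Strip Norms\\ and the Triangle Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  Given a (source) norm on real $m\times n$ matrices and
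  $1\le r\le d=\min(m,n)$, we consider the largest norm of a submatrix of rank
  at most~$r$. Barbier, Chancelier, De Lara and Paravy showed on a $2\times2$
  example that this function can violate the triangle inequality.
  We study the largest factor by which it does so.
  For unitarily invariant source norms, this factor lies between $\sqrt{d/r}$
  and $\sqrt{3d/r}$. It is largest for the nuclear norm, where it is asymptotic
  to $\kappa\sqrt{d/r}$, with an explicit $\kappa\approx1.196$, when first $d$
  and then $r$ tend to infinity.
  For the max-norm (or $\gamma_2$-norm), the factor never exceeds $3\pi/8$,
  and examples approach this value as $r\to\infty$.
  The sharp constants come from a Marchenko--Pastur lower bound for
  determinantal row sampling. The same bound improves the constant $\sqrt2$ in
  Tomczak-Jaegermann's theorem, on computing the $2$-summing norm of a real
  operator of rank~$r$ with $r$~vectors, to $3\pi/8$, which is the best constant
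  independent of~$r$.
\end{abstract}

\section{Introduction}

The largest norm of a subvector with at most $r$ entries defines a norm on
vectors. Barbier, Chancelier, De Lara and Paravy \cite[\S2.2]{BCDP} examine the
matrix analogue, namely the largest (source) norm of a submatrix of rank at
most~$r$. For the entrywise $\ell_1$-norm, they exhibit $2\times2$ matrices that
violate the triangle inequality by a factor~$2$. They therefore set this
construction aside, and obtain their lower bound on the rank from other norms,
which extend those of~\cite{GG}. In this paper, we determine how far their
counterexample can be pushed.

To this end, we introduce strip norms, which measure the best $r$ rows or
$r$ columns of a matrix, and we express the worst violation factor in terms of
them. We obtain this factor exactly for the entrywise $\ell_p$-norms, and within
$\sqrt3$ for all unitarily invariant norms. Among the latter the nuclear norm is
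the worst, and we find its sharp constant when first the size and then $r$ tend
to infinity. The answer is different for the max-norm, a standard convex
surrogate of the rank \cite{LMSS,SS}. With this source norm, the discarded
construction is within a factor $3\pi/8\approx1.178$ of a norm, for all sizes and
all~$r$, and no smaller constant has this property.

The closest earlier result comes from Banach space theory.
Tomczak-Jaegermann \cite{TJ79} proved that the $2$-summing norm of an operator of
rank~$r$ is determined by $r$~vectors up to a universal factor, which can be
taken equal to~$\sqrt2$ \cite{TJ89}; see \cite{JS,Sz} for further work on
computing summing norms with few vectors. To our knowledge, the optimal factor
was not known. We show that, over the reals, it is $3\pi/8$. More generally, we
find the optimal factor for $k$ vectors among those that depend only on~$k/r$.

The number $8/(3\pi)$ is the limiting mean singular value of a normalized square
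Gaussian matrix. Our extremal examples are Gaussian, and their analysis is
standard. The new point is that no configuration of rows is worse than the
Gaussian limit. The same number appears in~\cite{BKS}, where one rounds by
multiplying by a Gaussian matrix, whereas here we may only select and rescale
rows. The Marchenko--Pastur law also governs the selection theorems of
\cite{BSS,MSS}. These control extreme singular values, while we need the sum of
all of them, in particular when exactly $r$ rows are selected in dimension~$r$.

We proceed in three steps. Sect.~\ref{sec:strip} introduces strip norms and
gives the first estimates. Sect.~\ref{sec:sampling} contains the sampling
inequality and the matching examples. Sect.~\ref{sec:sharp} derives the sharp
constants.

\section{Strip norms}
\label{sec:strip}

After the notation in \S\ref{sub:notation}, we define strip norms and the defect
of a source norm in \S\ref{sub:defect}. We treat entrywise and unitarily
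invariant source norms in \S\ref{sub:ui}.

\subsection{Notation}
\label{sub:notation}

We write $\MM_{m,n}$ for the real $m\times n$ matrices, $d=\min(m,n)$ and
$[n]=\{1,\dots,n\}$. For $K\subset[m]$ and $L\subset[n]$, the matrix $M_{K,L}$ is
obtained from $M$ by setting to zero the entries outside $K\times L$, and
$M_K=M_{K,[n]}$. The corresponding minor, when $K$ and $L$ have the same size,
is $\det M[K,L]$. The Euclidean norm of a vector and the cardinality of a set are
both denoted by $|\cdot|$. A vector is \emph{$k$-sparse} if it has at most $k$
nonzero entries.

The Frobenius norm is $\norm{\cdot}_F$, and the nuclear norm (the sum of the
singular values) is $\nuc{\cdot}$. We have $\nuc{MN}\le\norm{M}_F\norm{N}_F$,
and a matrix with rows $v_i\tp$ has nuclear norm
$\Tr(\sum_iv_iv_i\tp)^{1/2}$. The \emph{max-norm} is
\begin{equation}
  \mx{M}=\max_{|a|=|b|=1}\nuc{\diag(a)M\diag(b)} .
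  \label{eq:max}
\end{equation}
It coincides with the factorization norm $\gamma_2$ (see \cite{LSS}), but we only
use~\eqref{eq:max}.

Since $\int_0^\infty\log(1+s/x)x^{-1/2}dx=2\pi\sqrt s$ for $s\ge0$, every
positive semidefinite matrix $S$ and every vector $v$ satisfy
\begin{align}
  \Tr S^{1/2}&=\frac1{2\pi}\int_0^\infty\log\det(I+S/x)\,\frac{dx}{\sqrt x},
  \label{eq:sqrt}\\
  G(S,v):=\Tr(S+vv\tp)^{1/2}-\Tr S^{1/2}
  &=\frac1{2\pi}\int_0^\infty\log\bigl(1+v\tp(xI+S)^{-1}v\bigr)\frac{dx}{\sqrt x}.
  \label{eq:gain}
\end{align}
In particular, the \emph{gain} $G(S,v)$ is nonincreasing in~$S$ for the
semidefinite order. This submodularity property is known~\cite{FG}.

\subsection{Definition of strip norms and of the defect}
\label{sub:defect}

The first function below is the one considered in \cite[\S2.2]{BCDP}.

\begin{definition}
  Let $\norm{\cdot}$ be a source norm on $\MM_{m,n}$, and let $r\in[d]$.
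  The \emph{top-$r$ function} and the \emph{$r$-strip norm} are
  \[
    \Top_r(M)=\max_{\rk(M_{K,L})\le r}\norm{M_{K,L}},\qquad
    \norm{M}_{[r]}=\max_{\min(|K|,|L|)\le r}\norm{M_{K,L}} .
  \]
  The \emph{defect} $\Delta_r$ of the source norm is the least constant such
  that
  \[
    \Top_r(M+N)\le\Delta_r\bigl(\Top_r(M)+\Top_r(N)\bigr),\qquad
    \forall M,N\in\MM_{m,n}.
  \]
\end{definition}

The strip norm is indeed a norm, as it is a maximum of seminorms that do not
vanish simultaneously on a nonzero matrix.

\begin{proposition}
  \label{pr:defect}
  For any source norm and any $r\in[d]$, we have
  \begin{equation}
    \Delta_r=\max_{1\le\rk(X)\le r}\frac{\norm{X}}{\norm{X}_{[r]}}
    \qquad\text{and}\qquad
    \norm{\cdot}_{[r]}\le\Top_r\le\Delta_r\norm{\cdot}_{[r]} .
    \label{eq:defect}
  \end{equation}
  Moreover, if a norm $\norm{\cdot}'$ satisfies
  $\norm{\cdot}'\le\Top_r\le C\norm{\cdot}'$, then $C\ge\Delta_r$.
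\end{proposition}

\begin{proof}
  Let $\Delta$ be the maximum in~\eqref{eq:defect}. A matrix with at most $r$
  nonzero rows or columns has rank at most~$r$, so that
  $\norm{\cdot}_{[r]}\le\Top_r$. If $X=M_{K,L}$ has rank at most~$r$, then
  $\norm{X}\le\Delta\norm{X}_{[r]}\le\Delta\norm{M}_{[r]}$. Hence
  $\Top_r\le\Delta\norm{\cdot}_{[r]}$, and the triangle inequality for the strip
  norm gives $\Delta_r\le\Delta$.

  Conversely, $\Top_r$ and $\norm{\cdot}_{[r]}$ agree on the dense open set of
  matrices with no vanishing minor. Let $\rk(X)\le r$, and write $X=M+N$ with
  $M$ and $N$ in this set and arbitrarily close to $X/2$. We get
  $\norm{X}\le\Top_r(X)\le\Delta_r(\norm{M}_{[r]}+\norm{N}_{[r]})$, and
  $\Delta\le\Delta_r$ follows in the limit. Finally, a norm below $\Top_r$ is
  below $\norm{\cdot}_{[r]}$ by density, which gives the last assertion.
\end{proof}

\subsection{The case of entrywise and unitarily invariant source norms}
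\label{sub:ui}

We denote by $D_{d,r}$ the least constant such that
\[
  \nuc{V}\le D_{d,r}\max_{|K|=r}\nuc{V_K},\qquad\forall V\in\MM_{d,r}.
\]

\begin{proposition}
  \label{pr:ui}
  Let $r\in[d]$. The entrywise $\ell_p$-norm, $1\le p\le\infty$, has defect
  $\Delta_r=(d/r)^{1/p}$. Every unitarily invariant source norm satisfies
  \begin{equation}
    \sqrt{d/r}\le\Delta_r\le D_{d,r}\le\sqrt{3d/r}.
    \label{eq:ui}
  \end{equation}
  The first inequality is an equality for the Schatten $p$-norms with
  $2\le p\le\infty$, and the second one is an equality for the nuclear norm.
\end{proposition}

In particular, the factor $2$ found in \cite{BCDP} is the largest possible for
$p=r=1$ and $d=2$.

\begin{proof}
  By transposition, we may assume that $m=d$. We use~\eqref{eq:defect}
  throughout.

  First, the all-ones matrix gives the lower bounds $(d/r)^{1/p}$ and
  $\sqrt{d/r}$. For the entrywise norm, keeping the $r$ rows of largest
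  $\ell_p$-norm gives the reverse inequality. For a Schatten norm with $p\ge2$,
  the quantity $\norm{X}^2$ is a norm of $X\tp X$. As the average of
  $X_K\tp X_K$ over the sets $K$ of size~$r$ is $(r/d)X\tp X$, one of these sets
  satisfies $\norm{X_K}^2\ge(r/d)\norm{X}^2$.

  Second, we show that $\Delta_r\le D_{d,r}$. Put $\delta=1/D_{d,r}$. Given $X$
  of rank at most~$r$, choose $U\in\MM_{d,r}$ with $U\tp U=I$ and $UU\tp X=X$.
  Let $\mathcal C$ be the convex hull of the matrices $O\tp U$, where
  $O\in\MM_{d,r}$ is a contraction with at most $r$ nonzero rows. This set is
  compact, and its support function at $Z\in\MM_{r,r}$ is
  \[
    \max_{|K|=r}\nuc{(UZ\tp)_K}\ge\delta\nuc{Z}\ge\delta\Tr Z .
  \]
  Hence $\delta I\in\mathcal C$. Multiplying by $U$ on the left and by $U\tp X$
  on the right, we see that $\delta X$ is a convex combination of matrices
  $UO\tp X=UO\tp X_K$, with $|K|=r$. Multiplication by a contraction does not
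  increase a unitarily invariant norm, so that $\delta\norm{X}\le\norm{X}_{[r]}$.

  For the nuclear norm, take $V\in\MM_{d,r}$ and $X=(VV\tp)^{1/2}$, completed by
  zero columns. Then $X_K$ and $V_K$ have the same nonzero singular values for
  all~$K$. Since $(VV\tp)^{1/2}$ is symmetric, sets of columns give the same
  values as sets of rows. Thus $\Delta_r=D_{d,r}$.

  Third, we bound $D_{d,r}$. Let $V\in\MM_{d,r}$ be nonzero. We select $r$ rows
  one by one, each time maximizing the gain~\eqref{eq:gain}. Let $S$ be the sum
  of the matrices $vv\tp$ over the selected rows, $f=\Tr S^{1/2}$ and $\eta=f/r$.
  For an unselected row~$v$, the gain $G(S,v)$ is at most each of the $r$
  successive gains, hence at most~$\eta$.
  In a basis where $S=\diag(\sigma_j^2)$ with $\sigma_j\ge0$,
  formula~\eqref{eq:gain} shows that $G(S,v)$ is a concave and strictly
  increasing function of $(v_j^2)_{j\in[r]}$. This function equals $\eta$ at
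  each of the points $\eta(2\sigma_j+\eta)e_j$, so it is at least $\eta$ on their
  convex hull. Therefore $v\tp W^{-1}v\le\eta$, where $W=2S^{1/2}+\eta I$.
  The selected rows contribute $\Tr(SW^{-1})\le f/2\le r\eta$, and we conclude
  that
  \[
    \nuc{V}^2\le\norm{VW^{-1/2}}_F^2\,\Tr W\le d\eta\cdot3f=3(d/r)f^2 .
    \qedhere
  \]
\end{proof}

\section{Row sampling and the Marchenko--Pastur law}
\label{sec:sampling}

We recall the Marchenko--Pastur law in \S\ref{sub:mp}. In \S\ref{sub:lower}, we
show that it gives a lower bound for a suitable random choice of rows, in every
finite dimension. In \S\ref{sub:gauss}, we show that, for large Gaussian
matrices, no choice of rows does asymptotically better.

\subsection{Background on the Marchenko--Pastur law}
\label{sub:mp}

For $\tau>0$, let $\mu_\tau$ be the probability measure with mass
$\max(1-\tau,0)$ at~$0$ and with density
\[
  \frac{\sqrt{4\tau-(s-1-\tau)^2}}{2\pi s},\qquad
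  (1-\sqrt\tau)^2<s<(1+\sqrt\tau)^2 .
\]
We use two classical facts \cite[Chapter~3]{BS}. If $A\in\MM_{k,r}$ has
independent $\mathcal N(0,1/r)$ entries, $r\to\infty$ and $k/r\to\tau$, then the
expected spectral distribution of $A\tp A$ converges weakly to $\mu_\tau$.
Moreover, for $x>0$, the function $g(x)=\int(x+s)^{-1}d\mu_\tau(s)$ satisfies
$1/g=x+\tau/(1+g)$.

Setting $b=1/(1+g(x))\in(0,1)$, we deduce that
\begin{align}
  \frac1b&=1+\frac1{x+\tau b},
  \label{eq:b}\\
  \int\log(x+s)\,d\mu_\tau(s)&=\log(x+\tau b)+\tau(b-1-\log b).
  \label{eq:logpot}
\end{align}
Indeed, by~\eqref{eq:b}, both sides of~\eqref{eq:logpot} have derivative $g(x)$
in~$x$, and both are $\log x+o(1)$ as $x\to\infty$.

Our constants are expressed through
\begin{equation}
  \psi(\tau)=\int\sqrt s\,d\mu_\tau(s)
  =\frac{2\tau}{\pi}\int_0^\pi\frac{\sin^2t}{|1+\sqrt\tau e^{it}|}\,dt,
  \qquad\beta(\tau)=\frac{\psi(\tau)}{\sqrt\tau},
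  \label{eq:psi}
\end{equation}
where we have substituted $s=|1+\sqrt\tau e^{it}|^2$. With $\psi(0)=0$, the
function $\psi$ is continuous on $[0,\infty)$, and
\[
  \beta(1)=\psi(1)=\frac1{2\pi}\int_0^4\sqrt{4-s}\,ds=\frac8{3\pi}.
\]

\subsection{A lower bound for determinantal sampling}
\label{sub:lower}

We consider unit vectors $w_1,\dots,w_m\in\RR^r$ and weights $c_i>0$ such that
\begin{equation}
  \sum_{i=1}^mc_iw_iw_i\tp=T=\diag(\tau_1,\dots,\tau_r),\qquad\tau_j>0 .
  \label{eq:frame}
\end{equation}
The matrix $U\in\MM_{m,r}$ with rows $u_i\tp$, where
$u_i=\sqrt{c_i}\,T^{-1/2}w_i$, has orthonormal columns. We put
$\theta_j=\min(\tau_j,1)$ and $\Theta=\diag(\theta_j)$, and we draw indices as
follows.
\begin{itemize}
\item A set $J\subset[r]$ contains each $j$ independently with
  probability~$\theta_j$. Given $J$, a set $K\subset[m]$ of size $|J|$ is drawn
  with probability $(\det U[K,J])^2$. These probabilities add up to one by the
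  Cauchy--Binet formula.
\item Independently of $(J,K)$, we draw independent Poisson variables $P_{ij}$
  with means $(\tau_j-\theta_j)U_{ij}^2$.
\end{itemize}
We then set
\[
  \nu_i=\mathbf 1_{i\in K}+\sum_jP_{ij},\qquad
  N_j=\mathbf 1_{j\in J}+\sum_iP_{ij},\qquad
  S=\sum_i\nu_iw_iw_i\tp .
\]
We have $\EE N_j=\tau_j$. The sample size $N=\sum_i\nu_i=\sum_jN_j$ is a sum of
independent Bernoulli and Poisson variables, with mean $\Tr T$ and variance at
most~$\Tr T$.

The ingredients of this procedure are known. The set $K$ is a determinantal
process in its usual mixture representation~\cite{HKPV}. When $J=[r]$, it is a
\emph{volume sample}~\cite{DRVW}, and volume samples are completed by independent
draws in~\cite{DWH}. The proof below writes a ratio of equal determinants as a
Gaussian integral, a device familiar from the supersymmetry method~\cite{Ef}.

\begin{theorem}
  \label{th:sampling}
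  Assume~\eqref{eq:frame}. For all $X=\diag(x_j)$ with $x_j>0$, and all
  $\Lambda=\diag(\lambda_j)$ with $\lambda_j\ge0$, we have
  \begin{align}
    \EE\log\det(X+S)&\ge\sum_{j=1}^r\int\log(x_j+s)\,d\mu_{\tau_j}(s),
    \label{eq:logdet}\\
    \EE\Tr(\Lambda S\Lambda)^{1/2}&\ge\sum_{j=1}^r\lambda_j\psi(\tau_j).
    \label{eq:trace}
  \end{align}
\end{theorem}

\begin{proof}
  Let $b_j$ be associated with $(x_j,\tau_j)$ as in~\eqref{eq:b}, and put
  $D=\diag(b_j)$ and $\xi=\prod_jb_j^{-N_j}$. We compare $S$ with
  $S'=\sum_i\nu_i'w_iw_i\tp$, where the $\nu_i'$ are independent Poisson
  variables with means~$c_i$.

  First, we compute two generating functions. For $z\in(0,1]^m$, the matrix
  $B=U\tp\diag(z)U$ is positive definite. By the Cauchy--Binet formula,
  $\EE[\prod_{i\in K}z_i\mid J]=\det B[J,J]$. Summing over $J$ and including the
  Poisson variables, we obtain
  \begin{equation}
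    \EE\Bigl[\xi\prod_iz_i^{\nu_i}\Bigr]
    =\det(I-\Theta+\Theta D^{-1}B)\,
    \exp\Tr\bigl((T-\Theta)(D^{-1}B-I)\bigr).
    \label{eq:gen1}
  \end{equation}
  If $P$ is Poisson with mean $c$ and $f$ is affine, then
  $\EE[z^Pf(P)]=e^{c(z-1)}f(cz)$. Now $\det(X+S')$ is affine in each $\nu_i'$,
  and $\sum_ic_iz_iw_iw_i\tp=T^{1/2}BT^{1/2}$ has trace $\sum_ic_iz_i$. Hence
  \begin{equation}
    \EE\Bigl[\det(X+S')\prod_iz_i^{\nu'_i}\Bigr]
    =\det(X+T^{1/2}BT^{1/2})\,\exp\Tr\bigl(T(B-I)\bigr).
    \label{eq:gen2}
  \end{equation}

  Second, we bound their ratio. For any positive definite $B$, let $h(B)$ be the
  logarithm of the right-hand side of~\eqref{eq:gen1} minus the logarithm of the
  right-hand side of~\eqref{eq:gen2}. Up to an affine function of~$B$, it equals
  \[
    \log\det(Y+B)-\log\det(Y'+B),\qquad
    Y=(\Theta^{-1}-I)D,\quad Y'=T^{-1}X .
  \]
  We have $0\preceq Y\preceq Y'$. This is clear in the coordinates where
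  $\tau_j\ge1$. In the others it reads $b_j\le x_j+\tau_jb_j$, which follows
  from~\eqref{eq:b}. Thus $Q=(Y+B)^{-1}$ and $Q'=(Y'+B)^{-1}$ satisfy
  $Q\succeq Q'\succ0$, and for every symmetric~$H$,
  \[
    \Tr(QHQH)\ge\Tr(Q'HQH)\ge\Tr(Q'HQ'H).
  \]
  The second derivative of $h$ in the direction $H$ is the last term minus the
  first, so $h$ is concave. Its gradient at $D$ is
  \[
    \Theta D^{-1}+(T-\Theta)D^{-1}-T(X+TD)^{-1}-T,
  \]
  which vanishes by~\eqref{eq:b}. Consequently, for every positive definite $B$,
  \begin{equation}
    h(B)\le h(D)=-\sum_j\bigl(\log(x_j+\tau_jb_j)+\tau_j(b_j-1)\bigr).
    \label{eq:h}
  \end{equation}

  Third, for $\phi\in\CC^r$, we take $z_i=\exp(-|w_i\tp\phi|^2)$.
  Equations~\eqref{eq:gen1}, \eqref{eq:gen2} and \eqref{eq:h} give
  \[
    \EE\bigl[\xi\,e^{-\phi^*S\phi}\bigr]
    \le e^{h(D)}\,\EE\bigl[\det(X+S')\,e^{-\phi^*S'\phi}\bigr].
  \]
  We multiply by $\pi^{-r}e^{-\phi^*X\phi}$ and integrate over $\CC^r$. Since
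  $\pi^{-r}\int e^{-\phi^*Z\phi}d\phi=1/\det Z$ for positive definite $Z$,
  Tonelli's theorem yields
  \[
    \EE\Bigl[\frac{\xi}{\det(X+S)}\Bigr]
    \le e^{h(D)}\,\EE\Bigl[\frac{\det(X+S')}{\det(X+S')}\Bigr]=e^{h(D)} .
  \]
  By Jensen's inequality, $\EE\log\det(X+S)\ge\EE\log\xi-h(D)$. As
  $\EE\log\xi=-\sum_j\tau_j\log b_j$, this is~\eqref{eq:logdet}, in view
  of~\eqref{eq:logpot}.

  Finally, let all $\lambda_j$ be positive. Applied to $X=x\Lambda^{-2}$,
  inequality~\eqref{eq:logdet} reads
  \[
    \EE\log\det(I+\Lambda S\Lambda/x)
    \ge\sum_j\int\log(1+\lambda_j^2s/x)\,d\mu_{\tau_j}(s).
  \]
  The law of $S$ does not depend on~$x$. We can thus integrate in~$x$
  and use~\eqref{eq:sqrt} to get~\eqref{eq:trace}. The case $\lambda_j\ge0$
  follows by continuity.
\end{proof}

When $T$ is a multiple of the identity, the sample size can be fixed at no cost.
This gives the following selection result.

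\begin{proposition}
  \label{pr:rows}
  Let $k,r\ge1$ be integers, let $M\in\MM_{m,n}$ have rank at most~$r$, and let
  $a\in\RR^m$ be a unit vector. There is a $k$-sparse unit vector $a'\in\RR^m$
  such that
  \[
    \nuc{\diag(a')M}\ge\beta(k/r)\,\nuc{\diag(a)M}.
  \]
\end{proposition}

\begin{proof}
  Put $\tau=k/r$. After adding zero rows and columns if necessary, we write
  $\diag(a)M=U\Lambda V\tp$, where $U$ and $V$ have $r$ orthonormal columns and
  $\Lambda$ is diagonal and nonnegative. We ignore the indices $i$ for which the
  row $u_i\tp$ of $U$ vanishes. The vectors $w_i=u_i/|u_i|$ and the weights
  $c_i=\tau|u_i|^2$ satisfy~\eqref{eq:frame} with $T=\tau I$.

  Let $i_1,\dots,i_r$ be a volume sample, listed in uniformly random order. Its
  generating function is $\det(U\tp\diag(z)U)$, so it contains $i$ with
  probability $|u_i|^2$. Let $i_{r+1},i_{r+2},\dots$ be further independent
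  indices with law $(|u_i|^2/r)_i$. Then every $i_l$ has this law. We set
  \[
    S_l=\sum_{q=1}^lw_{i_q}w_{i_q}\tp,\qquad
    f(l)=\EE\Tr(\Lambda S_l\Lambda)^{1/2}.
  \]
  For $l\ge1$ with $l\ne r$, exchanging $i_l$ and $i_{l+1}$ preserves the law of
  the sequence. As the gain~\eqref{eq:gain} is nonincreasing, we get
  $f(l+1)-f(l)\le f(l)-f(l-1)$. So $f$ is concave on $\{0,\dots,r\}$ and on
  $\{r,r+1,\dots\}$.

  The matrix $S$ of Theorem~\ref{th:sampling} has the law of $S_N$, with $N$
  independent of the sequence. If $\tau\ge1$, this holds with $N-r$ Poisson of
  mean $k-r$. If $\tau<1$, it holds with $N$ binomial of parameters $(r,\tau)$,
  because the generating function of $K$ is
  $\det(U\tp\diag(1-\tau+\tau z_i)U)$, which is that of an independently thinned
  volume sample. In both cases $\EE N=k$, and Jensen's inequality
  and~\eqref{eq:trace} give
  \[
    f(k)\ge\EE f(N)\ge\psi(\tau)\Tr\Lambda .
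  \]

  Let $n_i$ be the multiplicity of $i$ among $i_1,\dots,i_k$, so that
  $\EE n_i=\tau|u_i|^2$. The vector with entries
  $\tilde a_i=\sqrt{n_i}\,a_i/|u_i|$ is $k$-sparse, and
  $\EE|\tilde a|^2\le\tau$. The $i$th row of $\diag(\tilde a)M$ is
  $\sqrt{n_i}\,w_i\tp\Lambda V\tp$. If $R$ is the maximum of $\nuc{\diag(a')M}$
  over the $k$-sparse unit vectors, we conclude that
  \[
    \psi(\tau)\nuc{\diag(a)M}\le f(k)=\EE\nuc{\diag(\tilde a)M}
    \le R\,\EE|\tilde a|\le R\sqrt\tau .\qedhere
  \]
\end{proof}

\subsection{Matching Gaussian examples}
\label{sub:gauss}

We use two standard facts on a matrix $\Gamma\in\MM_{n,r}$, $n\ge r$, with
independent $\mathcal N(0,1)$ entries~\cite{DS}. A function of $\Gamma$ that is
$L$-Lipschitz for the Frobenius norm exceeds its mean by $t$ with probability at
most $e^{-t^2/(2L^2)}$. All singular values of $\Gamma$ are within $\sqrt r+t$ of
$\sqrt n$ with probability at least $1-2e^{-t^2/2}$.

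We write $\norm{\cdot}_{\max,[k]}$ for the $k$-strip norm generated by the
max-norm. It is the maximum in~\eqref{eq:max}, restricted to the pairs in which
$a$ or $b$ is $k$-sparse.

\begin{proposition}
  \label{pr:gauss}
  Fix $\tau>0$ and $\varepsilon>0$. Let $n=\lceil r^{5/4}\rceil$ and
  $k=\lceil\tau r\rceil$, and let all entries of $A,B\in\MM_{n,r}$ be
  independent with law $\mathcal N(0,1/r)$. With probability tending to one as
  $r\to\infty$, we have
  \begin{equation}
    \mx{AB\tp}\ge1-\varepsilon,\qquad
    \norm{AB\tp}_{\max,[k]}\le\beta(\tau)+\varepsilon,
    \label{eq:gaussM}
  \end{equation}
  and, for all $k$-sparse $a\in\RR^n$,
  \begin{equation}
    \nuc{A}\ge(1-\varepsilon)\sqrt{nr},\qquad
    \nuc{\diag(a)A}\le(\beta(\tau)+\varepsilon)\sqrt r\,|a| .
    \label{eq:gaussA}
  \end{equation}
\end{proposition}

\begin{proof}
  Put $M=AB\tp$ and fix $\eta\in(0,1/4)$. With probability tending to one, all
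  singular values of $A$ and $B$ are $(1+o(1))\sqrt{n/r}$. Since
  $\mx{M}\ge\nuc{M}/n$, this gives the two lower bounds.

  Also with probability tending to one, all rows of $B$ have norm at most
  $1+\eta$. We condition on such a matrix~$B$. Each entry of $M$ is then a
  centered Gaussian variable of variance at most $4/r$. By a union bound, all
  entries are at most $r^{-1/3}$ in absolute value, with probability tending to
  one.

  Let $Z(a,b)=\nuc{\diag(a)M\diag(b)}$. Fix a set $K$ of size~$k$, a unit vector
  $a$ supported in~$K$, and a unit vector~$b$. Write $a=a'+a''$, where $a''$
  collects the entries larger than $r^{-1/4}$ in absolute value. There are at
  most $\sqrt r$ of them. Hence, on the above event and for all such $a$ and $b$,
  \[
    Z(a'',b)\le r^{1/4}\norm{\diag(a'')M\diag(b)}_F\le r^{-1/12}.
  \]

  Next, we bound the mean of $Z(a',b)$. Let $\sigma\in\RR^r$ list the singular
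  values of $B\tp\diag(b)$, so that $|\sigma|\le1+\eta$. By rotation invariance,
  $\EE Z(a',b)=\EE\nuc{\diag(a')A\diag(\sigma)}$. This is a concave symmetric
  function of $((a_i')^2)_{i\in K}$, and also of $(\sigma_j^2)_{j\in[r]}$.
  Replacing each of these two families by its average, we obtain
  \[
    \EE Z(a',b)\le(1+\eta)\frac{\EE\nuc{A_K}}{\sqrt{kr}}
    =(1+\eta)\beta(\tau)+o(1).
  \]
  The last equality is the Marchenko--Pastur limit. It applies to the function
  $\sqrt s$ because the first moments of the spectral distributions are bounded.

  As a function of $\sqrt r\,A$, the quantity $Z(a',b)$ is Lipschitz with
  constant $r^{-1/2}r^{-1/4}|\sigma|\le2r^{-3/4}$. It therefore exceeds its mean
  by $\eta$ with probability at most $\exp(-\eta^2r^{3/2}/8)$. We take a union
  bound over all sets $K$, and over $\eta$-nets of the unit spheres of $\RR^K$
  and $\RR^n$. There are at most $2^n(3/\eta)^{2n}=\exp(O(r^{5/4}))$ choices.
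  Since $Z$ is the norm of a bilinear map, we get, with probability tending to
  one,
  \[
    Z(a,b)\le\frac{(1+\eta)\beta(\tau)+\eta+o(1)}{1-2\eta}
  \]
  for all unit vectors $a,b$ such that $a$ is $k$-sparse. Exchanging $A$ and $B$
  gives the same bound when $b$ is $k$-sparse. As $\eta$ is arbitrary,
  \eqref{eq:gaussM} follows.

  Finally, for $b=n^{-1/2}(1,\dots,1)$, the bound on the singular values of $B$
  gives $\nuc{\diag(a)A}\le(1+o(1))\sqrt r\,Z(a,b)$, whence~\eqref{eq:gaussA}.
\end{proof}

\section{Sharp constants}
\label{sec:sharp}

We treat the max-norm in \S\ref{sub:max}, together with the $2$-summing norm,
and the nuclear norm in \S\ref{sub:nuc}.

\subsection{The case of the max-norm}
\label{sub:max}

\begin{theorem}
  \label{th:max}
  For all $m,n$, all $k,r\in[d]$ and all $M\in\MM_{m,n}$,
  \begin{equation}
    \rk(M)\le r\quad\Longrightarrow\quad
    \norm{M}_{\max,[k]}\ge\beta(k/r)\,\mx{M}.
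    \label{eq:main}
  \end{equation}
  In particular, the defect of the max-norm satisfies
  \[
    \Delta_r\le\frac{3\pi}{8}.
  \]
  For each rational $\tau>0$, no constant larger than $\beta(\tau)$
  makes~\eqref{eq:main} true for all sizes and all $k,r$ with $k/r=\tau$.
  For $m=n=\lceil r^{5/4}\rceil$, we have $\Delta_r\to3\pi/8$ as $r\to\infty$.
\end{theorem}

\begin{proof}
  Let $a$ and $b$ attain the maximum in~\eqref{eq:max}.
  Proposition~\ref{pr:rows}, applied to $M\diag(b)$, gives~\eqref{eq:main}.
  The bound on $\Delta_r$ is the case $k=r$, by Proposition~\ref{pr:defect}.
  The last two assertions follow from~\eqref{eq:gaussM}, since $AB\tp$ has rank
  at most~$r$.
\end{proof}

Read backwards, \eqref{eq:main} bounds the rank from below by a ratio of two
norms: if $\norm{M}_{\max,[k]}<\beta(k/r)\mx{M}$ for some~$k$, then $\rk(M)>r$.
We do not claim that the constant is optimal for an individual pair $(k,r)$.

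We turn to the theorem of Tomczak-Jaegermann. For an operator
$\mathcal T\colon E\to F$ between real Banach spaces, let
\[
  \pi_2^{(k)}(\mathcal T)=\sup\Bigl\{\Bigl(\sum_{i=1}^k\norm{\mathcal Tx_i}^2\Bigr)^{1/2}
  \ :\ \sum_{i=1}^kx^*(x_i)^2\le\norm{x^*}^2,\ \forall x^*\in E^*\Bigr\}.
\]
We call the families $(x_i)$ in this supremum \emph{admissible}. The $2$-summing
norm is $\pi_2(\mathcal T)=\sup_k\pi_2^{(k)}(\mathcal T)$.

\begin{corollary}
  Every bounded operator $\mathcal T$ of rank at most $r$ between real Banach
  spaces satisfies $\pi_2^{(k)}(\mathcal T)\ge\beta(k/r)\pi_2(\mathcal T)$ for
  all $k\ge1$. In particular,
  \[
    \pi_2(\mathcal T)\le\frac{3\pi}8\,\pi_2^{(r)}(\mathcal T).
  \]
  These constants are optimal among those that depend only on $k/r$.
\end{corollary}

\begin{proof}
  Let $x_1,\dots,x_m$ be admissible, and choose $y_i^*$ in the unit ball of
  $F^*$ with $y_i^*(\mathcal Tx_i)=\norm{\mathcal Tx_i}$. The square matrix
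  $M=(y_i^*(\mathcal Tx_l))_{i,l}$ has rank at most~$r$. For a suitable unit
  vector~$a$,
  \[
    \Bigl(\sum_i\norm{\mathcal Tx_i}^2\Bigr)^{1/2}=\Tr(\diag(a)M)\le\nuc{\diag(a)M}.
  \]
  Take $a'$ from Proposition~\ref{pr:rows}, and an orthogonal matrix $O$ such
  that $\nuc{\diag(a')M}=\sum_{i,l}a_i'M_{il}O_{il}$. The vectors
  $x_i'=\sum_lO_{il}x_l$, for $i$ in the support of~$a'$, form an admissible
  family of size at most~$k$. Hence
  $\nuc{\diag(a')M}=\sum_ia_i'y_i^*(\mathcal Tx_i')\le\pi_2^{(k)}(\mathcal T)$,
  which proves the inequality.

  For optimality, we view a matrix $A$ satisfying~\eqref{eq:gaussA} as an
  operator from $\ell_2^r$ to $\ell_\infty^n$. Admissible families are then the
  rows of contractions. The rows of the polar factor of $A$ give
  $\pi_2(A)\ge\nuc{A}/\sqrt n\ge(1-\varepsilon)\sqrt r$.
  On the other hand, let $x_1,\dots,x_k$ be admissible. There are indices $i_l$
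  and a unit vector $t\in\RR^k$ such that
  \[
    \Bigl(\sum_l\norm{Ax_l}_\infty^2\Bigr)^{1/2}=\sum_lt_l(Ax_l)_{i_l}
    \le\nuc{\diag(a)A},\qquad\text{where }a_i^2=\sum_{l\,:\,i_l=i}t_l^2 .
  \]
  As $a$ is a $k$-sparse unit vector, we get
  $\pi_2^{(k)}(A)\le(\beta(\tau)+\varepsilon)\sqrt r$.
\end{proof}

\subsection{The case of the nuclear norm}
\label{sub:nuc}

For the nuclear norm, the selected rows cannot be rescaled, and another constant
appears. We set
\begin{equation}
  \omega=\sup_{\tau\ge0}\bigl(\tau-\psi(\tau)^2\bigr),\qquad
  \kappa=(1-\omega)^{-1/2}.
  \label{eq:kappa}
\end{equation}

Let us check that the supremum is attained at some $\tau_0\in(0,1)$, so that
$0<\omega<1$. Put $\alpha_p=4^{-p}\binom{2p}p$. Expanding $(1+z)^{-1/2}$
in~\eqref{eq:psi}, we find, for $0\le y\le1$,
\[
  \psi(y)=y-y^2\rho(y),\qquad
  \rho(y)=\sum_{p\ge1}(\alpha_{p-1}\alpha_{p+1}-\alpha_p^2)\,y^{p-1}
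  =\frac18+\frac y{64}+\cdots .
\]
The coefficients of $\rho$ are positive, because $\alpha_{p+1}/\alpha_p$
increases with~$p$. So $\psi$ is concave on $[0,1]$ and smooth on $(0,1)$.
As $\rho$ is convex and $\rho(1)=1-8/(3\pi)<0.152$, we have
$1/8\le\rho(y)\le0.125+0.027y$. For $\tau=1/y\ge1$, formula~\eqref{eq:psi} gives
$\psi(\tau)=\tau^{3/2}\psi(y)$, whence
\[
  \tau-\psi(\tau)^2=\rho(y)\bigl(2-y\rho(y)\bigr)
  \le(0.125+0.027y)(2-y/8)\le0.285 .
\]
At $\tau=0.7$, the bound $\psi(\tau)\le\tau-\tau^2/8$ gives
$\tau-\psi(\tau)^2>0.29$. This proves the claim. Numerically,
$\tau_0\approx0.70$, $\omega\approx0.301$ and $\kappa\approx1.196$.

By Proposition~\ref{pr:ui}, $D_{d,r}$ is the defect of the nuclear norm, and also
the largest defect of a unitarily invariant source norm.

\begin{theorem}
  \label{th:nuc}
  With $\kappa$ as in~\eqref{eq:kappa}, we have
  \[
    \limsup_{d\to\infty}\frac{D_{d,r}}{\sqrt{d/r}}
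    \le\kappa\Bigl(1+\frac1{2\sqrt r}\Bigr)\quad\text{for every }r\ge1,
    \qquad
    \lim_{r\to\infty}\ \liminf_{d\to\infty}\frac{D_{d,r}}{\sqrt{d/r}}=\kappa .
  \]
\end{theorem}

\begin{proof}
  First, we allow repetitions. Let $V\in\MM_{d,r}$ have rows $v_i\tp$, and let
  $R(V)$ be the largest nuclear norm of a matrix formed by $r$ rows of~$V$, not
  necessarily distinct. We claim that
  \begin{equation}
    \nuc{V}\le\kappa\Bigl(1+\frac1{2\sqrt r}\Bigr)\sqrt{d/r}\,R(V).
    \label{eq:repeat}
  \end{equation}
  By continuity, we may assume that the rows span $\RR^r$. In the manner of
  John's ellipsoid theorem, we minimize
  \[
    -\omega\log\det W+(1-\omega)\,r\log\Tr W^{-1}
  \]
  over the positive definite $W$ such that $v_i\tp Wv_i\le1$ for all~$i$.
  A minimizer exists, since the feasible set is bounded and the objective tends
  to $+\infty$ near singular matrices. The constraints are linear, so there are
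  multipliers $c_i\ge0$, which vanish unless $v_i\tp Wv_i=1$, such that
  \[
    \sum_ic_iv_iv_i\tp=\omega W^{-1}+(1-\omega)\,r\,W^{-2}/\Tr W^{-1}.
  \]
  In a suitable orthonormal basis, $W=\Lambda^{-2}$ with
  $\Lambda=\diag(\lambda_j)$ and $\lambda_j>0$. The unit vectors
  $w_i=\Lambda^{-1}v_i$, for $c_i>0$, satisfy~\eqref{eq:frame} with
  \[
    \tau_j=\omega+(1-\omega)\,r\lambda_j^2/\norm{\Lambda}_F^2,\qquad\Tr T=r .
  \]
  By~\eqref{eq:trace} and~\eqref{eq:kappa}, the matrix formed by $\nu_i$ copies
  of each row $v_i\tp$ has expected nuclear norm at least
  \[
    \sum_j\lambda_j\psi(\tau_j)\ge\sum_j\lambda_j\sqrt{\tau_j-\omega}
    =\sqrt r\,\norm{\Lambda}_F/\kappa .
  \]
  This matrix has $N$ rows. Its nuclear norm is at most $R(V)\max(1,N/r)$, as is
  seen for $N>r$ by averaging over its subsets of $r$~rows. Since $N$ has mean
  $r$ and variance at most~$r$,
  \[
    \EE\max(1,N/r)=1+\frac{\EE|N-r|}{2r}\le1+\frac1{2\sqrt r}.
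  \]
  Together with
  $\nuc{V}\le\norm{V\Lambda^{-1}}_F\norm{\Lambda}_F\le\sqrt d\,\norm{\Lambda}_F$,
  this gives~\eqref{eq:repeat}.

  Second, we remove the repetitions. We normalize $V$ by
  $\max_{|K|=r}\nuc{V_K}=1$, so that its rows lie in the unit ball. We partition
  this ball into $C=C(r,\varepsilon)$ cells of diameter at most $\varepsilon/r$.
  Let $V'$ be obtained by setting to zero the rows whose cell contains fewer
  than $r$ rows. Then $\nuc{V-V'}\le rC$. Moreover $R(V')\le1+\varepsilon$,
  because repeated nonzero rows can be replaced by distinct rows of the same
  cell. Applying~\eqref{eq:repeat} to $V'$, we get
  \[
    D_{d,r}\le rC+(1+\varepsilon)\,\kappa\Bigl(1+\frac1{2\sqrt r}\Bigr)\sqrt{d/r},
  \]
  which proves the first assertion.

  Third, we construct examples with $r+1$ columns. We apply~\eqref{eq:gaussA},
  with $a_i^2$ the multiplicity of row~$i$, for $\tau$ in finer and finer finite
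  grids of $(0,2]$. Since $\psi$ is uniformly continuous on $[0,2]$, we obtain,
  as $r\to\infty$, matrices $A\in\MM_{n,r}$ with the two following properties.
  We have $\nuc{A}\ge(1-o(1))\sqrt{nr}$. Uniformly in $k\le r+1$, any $k$ rows
  of~$A$, repetitions allowed, have nuclear norm at most $r\psi(k/r)+o(r)$.

  Put $s=\sqrt{1-\tau_0}/\psi(\tau_0)$ and $q=s^2/(1+s^2)$. Let
  $V\in\MM_{d,r+1}$ contain $\lfloor(1-q)d/n\rfloor$ copies of each row of~$A$,
  completed by a zero last coordinate, all its other rows being equal to
  $s\sqrt r\,e_{r+1}\tp$. The nuclear norms of the two blocks add up, so that
  \[
    \lim_{d\to\infty}\frac{\nuc{V}}{\sqrt{dr}}
    \ge\sqrt{1-q}+s\sqrt q-o(1)=\sqrt{1+s^2}-o(1)
    =\frac{\sqrt{1-\omega}}{\psi(\tau_0)}-o(1).
  \]
  On the other hand, uniformly in~$d$,
  \[
    \frac1r\max_{|K|=r+1}\nuc{V_K}
    \le\max_{0\le t\le1}\bigl(\psi(t)+s\sqrt{1-t}\bigr)+o(1)
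    =\frac{1-\omega}{\psi(\tau_0)}+o(1).
  \]
  Indeed, the maximized function is concave, and it is stationary at $\tau_0$
  because $2\psi(\tau_0)\psi'(\tau_0)=1$. Dividing the two estimates, we obtain
  $\liminf_{d\to\infty}D_{d,r+1}/\sqrt{d/(r+1)}\ge\kappa-o(1)$. With the first
  assertion, this proves the second one.
\end{proof}

\section{Conclusion}

We have measured the failure of the triangle inequality for the submatrix
construction of~\cite{BCDP}, by comparing it with strip norms
(Proposition~\ref{pr:defect}). For unitarily invariant source norms, the defect
has order $\sqrt{d/r}$ (Proposition~\ref{pr:ui}), and the worst constant is
$\kappa$ when first $d$ and then $r$ tend to infinity (Theorem~\ref{th:nuc}).
For the max-norm, the supremum of the defect over all sizes and ranks is exactly
$3\pi/8$ (Theorem~\ref{th:max}).

Two questions remain open here: the exact defect of the max-norm for a fixed
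$r\ge2$, and whether $D_{d,r}\le\kappa\sqrt{d/r}$ holds for all $d$ and~$r$.

\begin{thebibliography}{99}

\bibitem{BS}
Z.~Bai and J.~W. Silverstein.
\emph{Spectral Analysis of Large Dimensional Random Matrices}.
Springer, second edition, 2010.

\bibitem{BKS}
A.~S. Bandeira, C.~Kennedy and A.~Singer.
Approximating the little Grothendieck problem over the orthogonal and unitary
groups. \emph{Math. Program.}, 160, 2016.

\bibitem{BCDP}
P.~Barbier, J.-P. Chancelier, M.~De~Lara and V.~Paravy.
Rank-based norms, Capra-conjugacies and the rank function.
arXiv:2105.14982, 2021.

\bibitem{BSS}
J.~Batson, D.~A. Spielman and N.~Srivastava.
Twice-Ramanujan sparsifiers. \emph{SIAM J. Comput.}, 41, 2012.

\bibitem{DS}
K.~R. Davidson and S.~J. Szarek.
Local operator theory, random matrices and Banach spaces.
In \emph{Handbook of the Geometry of Banach Spaces}, vol.~I. North-Holland, 2001.

\bibitem{DWH}
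M.~Derezi\'nski, M.~K. Warmuth and D.~Hsu.
Unbiased estimators for random design regression.
\emph{J. Mach. Learn. Res.}, 23, 2022.

\bibitem{DRVW}
A.~Deshpande, L.~Rademacher, S.~Vempala and G.~Wang.
Matrix approximation and projective clustering via volume sampling.
\emph{Theory Comput.}, 2, 2006.

\bibitem{Ef}
K.~Efetov. \emph{Supersymmetry in Disorder and Chaos}.
Cambridge University Press, 1997.

\bibitem{FG}
S.~Friedland and S.~Gaubert.
Submodular spectral functions of principal submatrices of a Hermitian matrix,
with applications. \emph{Linear Algebra Appl.}, 438, 2013.

\bibitem{GG}
C.~Grussler and P.~Giselsson.
Low-rank inducing norms with optimality interpretations.
\emph{SIAM J. Optim.}, 28, 2018.

\bibitem{HKPV}
J.~B. Hough, M.~Krishnapur, Y.~Peres and B.~Vir\'ag.
Determinantal processes and independence. \emph{Probab. Surv.}, 3, 2006.

\bibitem{JS}
W.~B. Johnson and G.~Schechtman.
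Computing $p$-summing norms with few vectors. \emph{Israel J. Math.}, 87, 1994.

\bibitem{LSS}
T.~Lee, A.~Shraibman and R.~\v{S}palek.
A direct product theorem for discrepancy.
In \emph{IEEE Conference on Computational Complexity}, 2008.

\bibitem{LMSS}
N.~Linial, S.~Mendelson, G.~Schechtman and A.~Shraibman.
Complexity measures of sign matrices. \emph{Combinatorica}, 27, 2007.

\bibitem{MSS}
A.~W. Marcus, D.~A. Spielman and N.~Srivastava.
Interlacing families III: sharper restricted invertibility estimates.
\emph{Israel J. Math.}, 247, 2022.

\bibitem{SS}
N.~Srebro and A.~Shraibman.
Rank, trace-norm and max-norm. In \emph{Conference on Learning Theory}, 2005.

\bibitem{Sz}
S.~J. Szarek.
Computing summing norms and type constants on few vectors.
\emph{Studia Math.}, 98, 1991.

\bibitem{TJ79}
N.~Tomczak-Jaegermann.
Computing 2-summing norm with few vectors. \emph{Ark. Mat.}, 17, 1979.

\bibitem{TJ89}
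N.~Tomczak-Jaegermann.
\emph{Banach--Mazur Distances and Finite-Dimensional Operator Ideals}.
Longman, 1989.

\end{thebibliography}

\end{document}
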